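# How many convex programs does multiple-instance classification need? Exact counts and a sharp error threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Doran and Ray proved that no optimization program for learning multiple-instance (MI) hyperplanes is at once sound, complete, and convex. We determine how far from attainable this combination is. We allow several convex programs, which together must give zero loss to every consistent hyperplane, and we allow their zero-loss hyperplanes a balanced training error $\alpha<1/2$. For $n$ positive bags of at most $m$ instances, with the dimension and the negative bags unrestricted, the worst-case number of programs is exactly the largest size of an $m$-ary code of length $n$ and minimum distance at least $\lfloor 2\alpha n\rfloor+1$. For data in $\mathbb R^d$ with at most $n$ bags of each label, all of size at most $m$, there is a sharp threshold at $\alpha=(m-1)/(2m)$. For fixed $m\ge2$ and $\alpha>0$, the worst-case number is $2^{\Theta(\min\{n,d\})}$ below the threshold and bounded by a constant above it. Finally, we ask for just one consistent hyperplane, from sound convex programs that are stable under perturbation of the data. For $L$ instances, $Ld+1$ programs suffice, and this is asymptotically optimal as $d$ and $L/d$ tend to infinity. The results concern linear classifiers and use no complexity assumption. The upper bounds assert existence, not efficiency.

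**Keywords** Multiple-instance learning · Support vector machines · Convexity · Error-correcting codes

## 1 Introduction

A laboratory assay can reveal that a molecule binds to a protein without revealing which of its shapes does the binding. Multiple-instance (MI) learning models data of this kind (Dietterich et al. 1997). Labels are attached to *bags* of feature vectors, called *instances*, and a bag is positive exactly when it contains a positive instance. A linear classifier must therefore find a positive *witness* in each positive bag while rejecting every instance of every negative bag.

Many variants of the support vector machine (SVM) have been proposed for this task, some nonconvex (Andrews et al. 2003) and some convex (Li et al. 2009). Doran and Ray (2014) compared them through three properties. A program is *sound* if its zero-loss solutions give only hyperplanes consistent with the data, *complete* if they give all such hyperplanes, and *convex* if its feasible region and objective are convex. Their main theorem says that no MI program has all three properties. The proof exhibits one dataset whose consistent hyperplanes form two connected components.

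That example leaves three ways out. Could a few convex programs succeed where one fails? Could the obstruction disappear if some training error is tolerated? Could completeness be dropped, given that a learner needs only one good hyperplane? We answer these questions as follows.

1. Theorem 1 gives the exact worst-case number of convex programs needed for completeness at each error tolerance below $1/2$, when only the positive bags are restricted. The number is the maximum size of an error-correcting code. The theorem of Doran and Ray follows from the case of one positive bag of size two.
2. Theorem 2 finds the sharp tolerance $(m-1)/(2m)$ when all bags have size at most $m$. Below it, exponentially many programs are needed. For example, with bags of size two and any fixed tolerance below $1/4$, there are datasets with exponentially many perfect classifiers, no two of which are admitted by the same convex program.
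3. Theorem 3 drops completeness and assumes instead a stability property that the ordinary SVM has. The worst-case number of sound programs needed is then asymptotic to the number of real inputs, when the dimension and the number of instances per dimension both grow.

Earlier negative results address other questions. Deciding whether a consistent hyperplane exists is NP-complete (Kundakcioglu et al. 2010; Diochnos et al. 2012), which limits running time if $\mathrm P\ne\mathrm{NP}$. Makhija and Saket (2024) show that boosting can fail in MI learning. Lubin et al. (2022) bound the size of mixed-integer convex formulations by finding many points that cannot share a convex piece. Their midpoint argument is the model for the affine case of Theorem 1, but it does not cover the arbitrary continuous maps from solutions to hyperplanes that Doran and Ray allow. We know of no earlier bound that grows with the data in that general model. The sources of our other techniques are credited where they are used.

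## 2 Approximate soundness and joint completeness in MI classification

A dataset $D$ is a finite list of labeled bags in $\mathbb R^d$, with at least one bag of each label. A hyperplane is a pair $h=(w,b)\in\mathcal H=\mathbb R^{d+1}$. It gives an instance the score $h(x)=\langle w,x\rangle+b$ and a bag the score $h(B)=\max_{x\in B}h(x)$. We write $[n]=\{1,\dots,n\}$.

**Definition 1** (Consistency) A hyperplane $h$ is *consistent* if $h(B)\ge1$ for all positive bags and $h(B)\le-1$ for all negative bags. It is *strongly consistent* if also $|h(x)|\ge1$ for every instance $x$.

**Definition 2** (Error) A hyperplane predicts that $B$ is positive when $h(B)>0$. Its *balanced error* $\operatorname{err}(h)$ is the average of its error rates on the positive bags and on the negative bags.

Constant classifiers have balanced error $1/2$, so only tolerances below $1/2$ are of interest. The lower bounds in Sects. 3 and 4 use equally many bags of each label, and so they also hold for ordinary training error.

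We use the model of Doran and Ray (2014). On each dataset, a *program* specifies a feasible region $\mathcal F$ in a real normed space, a loss $\ell\ge0$, and a continuous map $\mu$ from that space to $\mathcal H$. All of these may depend on the dataset. The program is *convex* if $\mathcal F$ and $\ell$ are convex. The regularizer plays no role and is omitted. The program *accepts* $h$ if $h=\mu(s)$ for some $s\in\mathcal F$ with $\ell(s)=0$. For instance, the soft-margin SVM accepts exactly the hyperplanes that satisfy all its margin constraints without slack.

**Definition 3** (Soundness) A program is *sound* if it accepts only consistent hyperplanes. It is *$\alpha$-sound* if every hyperplane it accepts has balanced error at most $\alpha$.

A sound program is $\alpha$-sound for every $\alpha\ge0$.

**Definition 4** (Joint completeness) A family of programs is *jointly complete* on $D$ if each consistent hyperplane is accepted by some member. We write $\kappa_\alpha(D)$ for the least size of a jointly complete family of $\alpha$-sound convex programs. We write $\kappa^{\rm aff}_\alpha(D)$ for the same number when every $\mu$ must be affine.

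The zero-loss solutions of a convex program form a convex set. Hence the accepted hyperplanes form a path-connected set, as Doran and Ray observed, and a convex set if $\mu$ is affine.

Call two hyperplanes *$\alpha$-separated* if every continuous path between them contains a hyperplane of balanced error greater than $\alpha$. An $\alpha$-sound convex program cannot accept both. Thus $K$ pairwise $\alpha$-separated consistent hyperplanes force $\kappa_\alpha(D)\ge K$. The hyperplanes in our lower bounds on $\kappa_\alpha$ and $\kappa_\alpha^{\rm aff}$ are strongly consistent, so these bounds persist if completeness is required only for strongly consistent hyperplanes.

## 3 How many convex programs are needed?

Let $A_m(n,\Delta)$ be the largest size of a subset of $[m]^n$ whose members pairwise differ in at least $\Delta$ positions.

**Theorem 1** *Let $n\ge1$, $m\ge2$, $0\le\alpha<1/2$, and $E=\lfloor2\alpha n\rfloor$. Over all datasets with $n$ positive bags of at most $m$ instances each, in any dimension and with any negative bags,*

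$$\max_D\kappa_\alpha(D)=A_m(n,E+1),\qquad \max_D\kappa_\alpha^{\rm aff}(D)=m^{\,n-E}.$$

*Proof* **Upper bounds.** List positive bag $i$ as $x_{i1},\dots,x_{im}$, repeating instances if necessary. For $\sigma\in[m]^n$ and $I\subseteq[n]$, define the polyhedron

$$Q(\sigma,I)=\{h:\ h(x)\le-1\text{ for all instances of negative bags},\ \ h(x_{i\sigma_i})\ge1\text{ for }i\in I\}.$$

It is the accepted set of an ordinary SVM. If $|I|=n-E$, its members have balanced error at most $E/(2n)\le\alpha$. For one fixed $I$ of this size, the at most $m^{n-E}$ distinct sets $Q(\sigma,I)$ cover all consistent hyperplanes. This proves the affine upper bound.

For the general bound, give each consistent $h$ the word $\sigma(h)$ whose $i$th letter is the least $j$ with $h(x_{ij})\ge1$. Choose a maximal family $h_1,\dots,h_K$ of consistent hyperplanes whose words pairwise differ in more than $E$ positions. Then $K\le A_m(n,E+1)$. By maximality, the word of any consistent hyperplane agrees with some $\sigma(h_k)$ in at least $n-E$ positions. Hence the sets

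$$S_k=\bigcup_{|I|=n-E}Q(\sigma(h_k),I)$$

cover all consistent hyperplanes, and their members have balanced error at most $\alpha$.

It remains to find a convex program that accepts exactly $S_k$. List the polyhedra in this union periodically as $(Q_j)_{j\in\mathbb Z}$, and let $\Pi_j$ be nearest-point projection onto $Q_j$. Take $\mathcal F=\mathbb R\times\mathcal H$, $\ell=0$, and

$$\mu(t,h)=h_k+|\sin\pi t|\,\big(\Pi_{\lfloor t\rfloor}(h)-h_k\big).$$

Every $Q_j$ is convex and contains $h_k$, so the image of $\mu$ is $S_k$. Each $\Pi_j$ is continuous and satisfies $\|\Pi_j(h)-h_k\|\le\|h-h_k\|$. Thus $\mu$ is continuous, including at integer $t$.

**General lower bound.** Let $\mathcal K\subseteq[m]^n$ be a code of size $K=A_m(n,E+1)$ and minimum distance at least $E+1$. Work in $\mathbb R^{\mathcal K}$, with basis vectors $\mathbf e_c$, and write $\mathbf 1_J=\sum_{c\in J}\mathbf e_c$. The negative bags are $n$ copies of

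$$N=\{\mathbf 1_{\mathcal K}\}\cup\{-\mathbf e_c:c\in\mathcal K\}.$$

Positive bag $i$ consists of

$$x_{ij}=\frac{\mathbf 1_{J_{ij}}}{K+\frac12-|J_{ij}|},\qquad J_{ij}=\{c\in\mathcal K:c_i=j\},\qquad j\in[m].$$

Suppose $\operatorname{err}(h)\le\alpha$. Since $\alpha<1/2$, the hyperplane $h$ is correct on $N$ and on some positive bag. The scores of the instances of $N$ are nonpositive and sum to $(K+1)b$. If $b=0$, they all vanish, so $w=0$ and no positive bag is correct. Therefore $b<0$, and the numbers

$$\lambda_0=\frac{h(\mathbf 1_{\mathcal K})}{(K+1)b},\qquad \lambda_c=\frac{h(-\mathbf e_c)}{(K+1)b}\quad(c\in\mathcal K)$$

form a probability vector that depends continuously on $h$. Put $\xi=1/(2K+2)$. Substituting $w_c/(-b)=(K+1)\lambda_c-1$ shows that

$$h(x_{ij})\ \text{ has the sign of }\ \sum_{c\in J_{ij}}\lambda_c-(1-\xi).\tag{1}$$

The same substitution realizes any probability vector by a hyperplane with $b<0$. For $c\in\mathcal K$, let $h_c$ have $\lambda_c=1-\xi/2$ and all other weights equal to $\xi/(2K)$. By (1), it gives positive scores to the instances $x_{ic_i}$ and negative scores to all others. After rescaling, it is strongly consistent.

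Suppose a path of balanced error at most $\alpha$ joins $h_c$ to $h_{c'}$, where $c'\ne c$. At some point of the path, $\lambda_c=1/2$. One of the other $K$ weights is then at least $1/(2K)>\xi$. By (1), positive bag $i$ can be correct only if some $J_{ij}$ contains both $c$ and the index of that weight. If the index is $0$, no positive bag is correct. If it is a codeword, at least $E+1$ positive bags are wrong. In both cases the balanced error exceeds $\alpha$, a contradiction. So the $K$ hyperplanes $h_c$ are pairwise $\alpha$-separated.

**Affine lower bound.** Work in $\mathbb R^{nm}$, and put $X_i=\{\mathbf e_{ij}:j\in[m]\}$ and $\eta=m^{-n}$. Take the positive bags $(1+\eta)X_i$ and the negative bags $(1-\eta)X_i$, for $i\in[n]$. For each $\sigma\in[m]^n$, let $w_\sigma=\sum_i\mathbf e_{i\sigma_i}$. The hyperplane $h_\sigma=(w_\sigma,-1)/\eta$ is strongly consistent.

Suppose an $\alpha$-sound convex program with affine $\mu$ accepts $h_\sigma$ for all $\sigma$ in a nonempty set $V$. It then accepts their average. If the words of $V$ do not all agree at position $i$, each coordinate $(i,j)$ of the average of the $w_\sigma$ is at most $1-1/|V|\le1-\eta$. Since $(1+\eta)(1-\eta)<1$, positive bag $i$ is then misclassified. There are at most $E$ such positions, so $|V|\le m^E$. At least $m^{n-E}$ programs are therefore needed. □

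Since $A_m(n,E+1)\ge m\ge2$, a single convex program fails at every tolerance below $1/2$. At $\alpha=0$ the count is $m^n$, so trying every choice of witnesses is optimal in the worst case.

Doran and Ray proposed extending their analysis to the area under the ROC curve. The first formula of Theorem 1 extends directly. Define the *ranking error* as the fraction of pairs of a positive bag $B^+$ and a negative bag $B^-$ with $h(B^+)\le h(B^-)$. The formula is unchanged if $\alpha$-soundness is replaced by the requirement of ranking error at most $2\alpha$. Indeed, the members of $S_k$ have ranking error at most $E/n$. On the lower-bound dataset, subtracting $h(N)$ from the bias is a continuous operation that turns ranking error at most $2\alpha$ into balanced error at most $\alpha$. Applying this shift gradually to $h_c$ causes no errors. A path of small ranking error from $h_c$ to $h_{c'}$ would thus yield a path of small balanced error between them.

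## 4 Do small bags remove the obstruction?

The general lower bound above uses a dimension and a negative bag as large as the code. It therefore does not show that the number of programs can be exponential in the size of the data. We now prove that it can, even with small bags of both labels.

Let $\kappa_\alpha(n,m,d)$ be the maximum of $\kappa_\alpha(D)$ over datasets in $\mathbb R^d$ with at most $n$ bags of each label and at most $m$ instances in every bag.

**Theorem 2** *Fix $m\ge2$, and let $\theta_m=(m-1)/(2m)$.*

(a) *If $0<\alpha<\theta_m$, there are constants $C_1,C_2>0$, depending only on $m$ and $\alpha$, such that for all $n,d\ge1$,*
$$2^{\lfloor C_1\min\{n,d\}\rfloor}\le\kappa_\alpha(n,m,d)\le2^{C_2\min\{n,d\}}.$$

(b) *If $\theta_m<\alpha<1/2$, then $\kappa_\alpha(n,m,d)\le 1/(2(\alpha-\theta_m))$. If $\alpha=\theta_m$, then $\kappa_\alpha(n,m,d)\le mn$.*

The lower bound comes from the following construction.

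**Proposition 1** *Fix $m\ge2$ and $0\le\alpha<\theta_m$. There is a constant $C$ such that, for every $r\ge1$, some dataset has all of the following properties.*

- *It has equally many bags of each label, at most $Cr$, and all bags have size at most $m$.*
- *Its dimension is at most $Cr$, and each instance has at most $C$ nonzero coordinates. These belong to a finite set of rationals depending only on $m$ and $\alpha$.*
- *It has $2^r$ strongly consistent hyperplanes that are pairwise $\alpha$-separated.*

We first find a system of sparse equations whose solutions are separated by large barriers. We then encode each equation by a constant number of bags. The encoding must handle arbitrary real weight vectors, while letting only about a fraction $1/m$ of its tests pass by accident.

Throughout the construction, $\varepsilon=\theta_m-\alpha$ and $\gamma=\varepsilon/2$.

### 4.1 Sparse checks

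Let $q$ be prime. A *check* $a$ on $\mathbb F_q^{2r}$ consists of $k$ indices $i_1,\dots,i_k$, not necessarily distinct, and a linear form on $\mathbb F_q^k$ with kernel $T_a$. Write $u|_a=(u_{i_1},\dots,u_{i_k})$. The vector $u$ *satisfies* $a$ if $u|_a\in T_a$. The check is *blind* to $u$ if $u|_a=0$, and it is *fooled* by $u$ if $u|_a\in T_a\setminus\{0\}$.

**Lemma 1** *There are $q$ and $k$, depending only on $\gamma$, with the following property. For every $r\ge1$, there are $r$ checks and a set $\mathcal K\subseteq\mathbb F_q^{2r}$ of at least $2^r$ vectors satisfying all of them, such that:*

(i) *no vector has both at least $\gamma r$ blind checks and at least $\gamma r$ fooled checks;*

(ii) *for distinct $c,c'\in\mathcal K$, fewer than $\gamma r$ checks are blind to $c'-c$.*

*Proof* Choose $q$ with $q^{\gamma/2}\ge24$, and then $k$ with $e^{\gamma^2k/4}\ge6q^2$. Choose all indices and all coefficients of the linear forms independently and uniformly. Call a vector *light* if it has at most $\gamma r/2$ nonzero entries, and *heavy* otherwise. There are at most $4^rq^{\gamma r/2}$ light vectors.

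A check is blind to a fixed heavy vector with probability at most $(1-\gamma/4)^k\le e^{-\gamma k/4}$. So the probability that some heavy vector has at least $\gamma r$ blind checks is at most

$$q^{2r}\,2^r\,e^{-\gamma^2kr/4}\le3^{-r}.$$

A fixed vector fools a check with probability at most $1/q$. So the probability that some light vector fools at least $\gamma r$ checks is at most

$$4^rq^{\gamma r/2}\,2^r\,q^{-\gamma r}\le3^{-r}.$$

Fix checks for which neither event occurs. This gives (i).

At least $q^r$ vectors satisfy all the checks. Greedy selection gives a subset with pairwise heavy differences and size at least $(q^{1-\gamma/2}/4)^r\ge2^r$. This gives (ii). □

The lemma is a first-moment argument for low-density parity-check codes in the manner of Gallager (1963). Barriers between the solutions of sparse discrete systems are well known; see Kaski (2006), Achlioptas and Ricci-Tersenghi (2006), and the survey of Gamarnik (2021).

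### 4.2 Encoding a check by bags

Identify elements of $\mathbb F_q$ with the integers $0,\dots,q-1$ whenever they occur in real expressions. A weight vector $v=(y,z)$ has real coordinates $y_i$ for $i\in[2r]$, and $z_{a\tau}$ for each check $a$ and each $\tau\in T_a$. The intended meaning is that $y$ is a solution and $z_{a\tau}$ indicates whether $y|_a=\tau$.

Put $p=k+q^k$ and $R=\lceil mp/\varepsilon\rceil$, and fix a bijection $\nu:\mathbb F_q^k\to\{k+1,\dots,p\}$. A *test* is a triple $(a,f,t)$, where $a$ is a check, $f:\mathbb F_q^k\to[m]$ is any function, and $t\in[R]$. It has $m$ instances $x_{aftj}$, for $j\in[m]$, defined by the following identity in $v$:

$$\langle v,x_{aftj}\rangle-1=\Big(\sum_{\tau}z_{a\tau}-1\Big)+\sum_{l=1}^kt^l\Big(\sum_\tau\tau_lz_{a\tau}-y_{i_l}\Big)-\sum_{\tau:\,f(\tau)\ne j}t^{\nu(\tau)}z_{a\tau}.\tag{2}$$

Here $i_1,\dots,i_k$ are the indices of $a$, and all sums over $\tau$ are taken within $T_a$.

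Given $\eta>0$, we say that $v$ *passes* the test if $|\max_j\langle v,x_{aftj}\rangle-1|\le2\eta$. We say that $a$ is *locked at* $\tau\in T_a$ if $|y_{i_l}-\tau_l|\le1/3$ for all $l\in[k]$.

**Lemma 2** *There is a rational $\eta\in(0,1/2]$, depending only on $m$ and $\alpha$, with the following property. If $v$ passes more than a fraction $1/m+\varepsilon$ of the tests of a check $a$, then $a$ is locked at some $\tau\in T_a$.*

*Proof* By Lagrange interpolation, there is a constant $\Lambda$ such that any polynomial of degree at most $p$, with absolute value at most $1$ at $p+1$ points of $[R]$, has all coefficients bounded by $\Lambda$ in absolute value. Put $\beta=1/(9q^{k+1})$, and choose $\eta$ with $2\Lambda\eta\le\beta$.

Fix $v$ and $a$, and regard the right side of (2) as a polynomial $P_{fj}(t)$ of degree at most $p$. Call $f$ *good* if, for some $j$, we have $|P_{fj}(t)|\le2\eta$ for more than $p$ values of $t\in[R]$. If $f$ is not good, at most $mp\le\varepsilon R$ values of $t$ give a passed test. Hence more than a fraction $1/m$ of all functions $f$ are good.

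For good $f$ and the corresponding $j$, every coefficient of $P_{fj}$ is at most $\beta$ in absolute value. Thus

$$\Big|\sum_\tau z_{a\tau}-1\Big|\le\beta,\qquad \Big|\sum_\tau\tau_lz_{a\tau}-y_{i_l}\Big|\le\beta\quad(l\in[k]),\tag{3}$$

and $f$ is constantly $j$ on the set $U=\{\tau\in T_a:|z_{a\tau}|>\beta\}$.

Only a fraction $1/m$ of all functions agree at two given points, so $|U|\le1$. The first inequality in (3) excludes $U=\emptyset$, because $q^k\beta<1-\beta$. Write $U=\{\tau\}$. The same inequality gives $|z_{a\tau}-1|\le q^k\beta$. The second inequality in (3) now gives

$$|y_{i_l}-\tau_l|\le\beta+q\,|z_{a\tau}-1|+q\sum_{\tau'\ne\tau}|z_{a\tau'}|\le3q^{k+1}\beta=\tfrac13.\qquad\square$$

Combining an outer system with constant-size inner tests follows the composition method of Arora and Safra (1998). Indexing tests by all functions $f$ is borrowed from the long code of Bellare et al. (1998).

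### 4.3 The threshold

*Proof of Proposition 1* For each test, let $X=\{x_{aftj}:j\in[m]\}$. Include $(1+\eta)X$ as a positive bag and $(1-\eta)X$ as a negative bag. There are $m^{q^k}Rr$ tests, and the dimension is at most $(q^k+2)r$. By (2), each $x_{aftj}$ has at most $q^k+k$ nonzero coordinates, which are integers bounded in terms of $m$ and $\alpha$. This proves the first two assertions.

For $c\in\mathcal K$, define $v_c$ by $y=c$ and by $z_{a\tau}=1$ if $\tau=c|_a$, with $z_{a\tau}=0$ otherwise. By (2), $\langle v_c,x_{aftj}\rangle$ equals $1$ if $j=f(c|_a)$, and otherwise equals $1-t^{\nu(c|_a)}\le0$. Hence $h_c=(v_c,-1)/\eta$ is strongly consistent.

Now let $h=(w,b)$ have balanced error at most $\alpha$. It is correct on both bags for at least a fraction $1-2\alpha=1/m+2\varepsilon$ of the tests. For such a test, $M=\max_j\langle w,x_{aftj}\rangle$ satisfies

$$(1-\eta)M\le-b<(1+\eta)M.$$

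It follows that $M>0$ and $b<0$, and that $v(h)=w/(-b)$ passes the test. Let $\rho$ be the fraction of checks that are locked for $v(h)$. All checks have equally many tests, so Lemma 2 gives

$$1/m+2\varepsilon\le\rho+1/m+\varepsilon.$$

Thus at least $2\gamma r$ checks are locked.

Fix $c\in\mathcal K$ and define

$$\begin{aligned}G&=\{v:\text{at least }\gamma r\text{ checks }a\text{ are locked at }c|_a\},\\ G'&=\{v:\text{at least }\gamma r\text{ checks }a\text{ are locked at some }\tau\ne c|_a\}.\end{aligned}$$

Both sets are closed, being finite unions of closed polyhedra. We have just shown that $v(h)\in G\cup G'$ whenever $\operatorname{err}(h)\le\alpha$.

The two sets are disjoint. Suppose $v=(y,z)$ lies in both. Round each $y_i$ to a nearest element of $\{0,\dots,q-1\}$, obtaining $\hat y\in\mathbb F_q^{2r}$. A check locked at $c|_a$ is blind to $\hat y-c$. A check locked at another element of $T_a$ is fooled by $\hat y-c$. This contradicts Lemma 1(i).

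Finally, $v_c\in G$. For $c'\in\mathcal K\setminus\{c\}$, Lemma 1(ii) gives $c'|_a\ne c|_a$ for more than $(1-\gamma)r\ge\gamma r$ checks, so $v_{c'}\in G'$. A path from $h_c$ to $h_{c'}$ of balanced error at most $\alpha$ would map, under the continuous function $v(\cdot)$, to a path in $G\cup G'$ meeting both sets. This is impossible because they are disjoint and closed. □

*Proof of Theorem 2* For the lower bound in (a), apply Proposition 1 with $r=\lfloor\min\{n,d\}/C\rfloor$; the case $r=0$ is trivial. Pad the instances with zero coordinates to reach dimension $d$. Deleting the corresponding weights changes no score, so separation is preserved.

For the upper bounds, consider a dataset with $n'\le n$ positive bags. Take the family $h_1,\dots,h_K$ from the proof of Theorem 1, so that $\kappa_\alpha(D)\le K$. Its words pairwise differ in at least $\Delta=\lfloor2\alpha n'\rfloor+1$ positions, where $2\alpha n'<\Delta\le n'$. In particular, $K\le m^n$.

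Haussler (1995) proved that, in a class of binary functions of VC dimension at most $V$, any family whose members pairwise disagree with probability at least $\delta\in(0,1]$ has size at most $e(V+1)(2e/\delta)^V$. Apply this to the indicators of the halfspaces $\{x:h_k(x)\ge1\}$, under the uniform distribution on the $mn'$ listed instances of positive bags. Two hyperplanes whose words differ at position $i$ disagree on some instance of bag $i$. We may therefore take $V=d+1$ and $\delta=2\alpha/m$, which gives

$$K\le e(d+2)(em/\alpha)^{d+1}.$$

Together with $K\le m^n$, this proves (a).

For (b), the Plotkin bound (Plotkin 1960; see van Lint 1999 for general alphabets) states that

$$A_m(n',\Delta)\le\frac{\Delta}{\Delta-(1-1/m)n'}$$

whenever the denominator is positive. If $\alpha>\theta_m$, the denominator exceeds $2(\alpha-\theta_m)n'$. If $\alpha=\theta_m$, it is a positive multiple of $1/m$. Since $\Delta\le n'$, both claims follow. □

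Intuitively, among many choices of witnesses, some two agree in about a fraction $1/m$ of the bags. The segment between the corresponding hyperplanes stays correct on those bags and on all negative bags. Proposition 1 shows that, in the worst case, no curved path does substantially better.

**Corollary 1** *On the dataset of Proposition 1, the following hold.*

(a) *An $\alpha$-sound convex program accepts at most one of the $2^r$ distinguished hyperplanes.*

(b) *A complete, $\alpha$-sound program that becomes convex when its binary variables are fixed has at least $r$ binary variables.*

(c) *If a convex program satisfies $\ell(s)\ge\operatorname{err}(\mu(s))$ on $\mathcal F$, then at most one distinguished hyperplane is represented by a feasible solution of loss at most $\alpha$.*

*Proof* Part (a) follows from separation. For (b), apply (a) to each assignment of the binary variables. For (c), apply (a) to the convex loss $\max\{\ell-\alpha,0\}$. □

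Part (c) applies to any convex upper bound on the balanced error, including those that never vanish. Exponentially many poor local minima were already known for a single neuron with squared loss (Auer et al. 1996). Here the separated points are all perfect classifiers, and the height of the barriers is asymptotically the greatest that the bag size permits.

## 5 Can completeness be dropped?

Suppose we ask only for one consistent hyperplane. Some further condition is then necessary, since $\mu$ could simply be constant with a consistent hyperplane as its value. We require that accepted hyperplanes cannot vanish abruptly when the data move.

Fix a *shape*, meaning the number, labels, and sizes of the bags. With $L$ instances in all, and with bags stored as lists, datasets of this shape are points of $\mathbb R^{Ld}$.

**Definition 5** (Stability and adequacy) A program is *stable* if, for every open $O\subseteq\mathcal H$, the datasets on which it accepts some member of $O$ form an open set. A family of programs is *adequate* if, on every dataset that has a consistent hyperplane, some member accepts some hyperplane.

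An SVM with a fixed choice of witnesses is stable. If it accepts $h\in O$, then for small $\delta>0$ the hyperplane $(1+\delta)h$ lies in $O$ and satisfies all constraints strictly. It therefore remains accepted on nearby data.

**Theorem 3**

(a) *For every shape with $L$ instances in $\mathbb R^d$, there is an adequate family of $Ld+1$ stable, sound, convex programs.*

(b) *For all $d\ge6$ and $g\ge3$, there is a shape with $L=g^2+4g+2d-6$ instances in $\mathbb R^d$ for which every adequate family of stable, $\alpha$-sound, convex programs with $\alpha<1/8$ has at least $(d-4)g^2$ members.*

The ratio of the two bounds tends to $1$ as $d\to\infty$ and $g^2/d\to\infty$.

*Proof* (a) For each choice $\sigma$ of witnesses, let $U_\sigma$ be the set of datasets on which the corresponding SVM accepts some hyperplane. These sets are open, and their union is the set of datasets that have a consistent hyperplane. This union has covering dimension at most $Ld$.

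By a theorem of Ostrand (1965), every open cover of a metric space of dimension at most $N$ is refined by a cover consisting of $N+1$ families of pairwise disjoint open sets. Grouping the sets of each family by $\sigma$, we obtain open sets $W_{j\sigma}\subseteq U_\sigma$, for $0\le j\le Ld$, which cover the union and are pairwise disjoint for each fixed $j$. Program $j$ uses the SVM for $\sigma$ on $W_{j\sigma}$, and has constant loss $1$ on all other datasets. These programs are sound, convex, stable, and adequate.

(b) We build a continuous family of datasets in which $K=(d-4)g^2$ clusters of solutions can be switched off separately.

Let $P=P_1\times P_2\times P_3\subset\mathbb R^{d-1}$, where $P_1$ and $P_2$ are convex $g$-gons and $P_3$ is a simplex of dimension $d-5$. Then $P$ has $K$ vertices. Identify an instance $(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$ with the affine function $u\mapsto x_0+\langle u,x'\rangle$. Functions on a factor are regarded as functions on the product.

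For each facet of each factor, choose a defining affine function that is nonpositive on the factor. For each vertex $p_i$ of $P_i$, choose an affine function $\psi_{p_i}$ that vanishes at $p_i$ and is at most $-1$ at the other vertices of $P_i$. Let $\zeta_{p_3}$ be the barycentric coordinate functions of $P_3$.

Let $\Sigma$ be the simplex of probability vectors $t$ indexed by the vertices $p=(p_1,p_2,p_3)$ of $P$. Define

$$\phi^t_{p_1p_2}=\psi_{p_1}+\psi_{p_2}+\sum_{p_3}\big(1/K-t_{(p_1,p_2,p_3)}\big)\zeta_{p_3}.$$

This function equals $1/K-t_p$ at each vertex $p$ beginning with $(p_1,p_2)$, and it is negative at all other vertices. The functions $\phi^t_{p_1p_2}$ are uniformly Lipschitz. We can thus choose disjoint open balls $O_p$ around the vertices such that

$$t_p=0\quad\Longrightarrow\quad\phi^t_{p_1p_2}>1/(2K)\ \text{ on }O_p.\tag{4}$$

Let $\Gamma_\eta$ be the set of points at which all facet functions are at most $\eta$ and $\max_{p_i}\psi_{p_i}\ge-\eta$ for each $i=1,2,3$. These sets are compact and decrease to the vertex set of $P$ as $\eta\downarrow0$. Fix $0<\eta\le1/(2K)$ with $\Gamma_\eta\subseteq\bigcup_pO_p$.

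The dataset $D(t)$ has one negative bag, consisting of the zero function, all facet functions, and all $\phi^t_{p_1p_2}$. It has four positive bags: the singleton containing the constant function $\eta$, and the three bags $\{\psi_{p_i}+\eta:p_i\text{ a vertex of }P_i\}$. There are $g^2+4g+2d-6$ instances in all. On this shape, balanced error below $1/8$ means that no bag is misclassified.

Every $D(t)$ has a consistent hyperplane. Choose a vertex $p$ with $t_p\ge1/K$. All functions in the negative bag are nonpositive at $p$, and each positive bag contains a function with value $\eta$ there. So $w=(2/\eta)(1,p)$ and $b=-1$ are consistent.

Conversely, suppose $h$, with $w=(w_0,w')$, makes no error on $D(t)$. The two constant functions force $w_0>0$ and $-\eta<b/w_0\le0$. Put $u(h)=w'/w_0$. At this point, every function in the negative bag is less than $\eta$, and each positive bag contains a function with positive value. Hence $u(h)\in\Gamma_\eta$, so $u(h)\in O_p$ for some $p$. By (4), $t_p>0$.

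The sets $\widetilde O_p=\{h:w_0>0,\ u(h)\in O_p\}$ are disjoint and open. Given a family as in (b), let $V_p$ be the set of $t\in\Sigma$ for which some member accepts a hyperplane of $\widetilde O_p$ on $D(t)$. Stability makes each $V_p$ open in $\Sigma$. Adequacy and the preceding paragraph show that these sets cover $\Sigma$ and that $V_p\subseteq\{t:t_p>0\}$.

The lemma of Knaster et al. (1929) says that a closed cover of a simplex satisfying these inclusions has a common point. Applying it to a closed shrinking of our cover gives $t\in\bigcap_pV_p$. On $D(t)$, the accepted set of each program is connected and lies in $\bigcup_p\widetilde O_p$, so it meets at most one $\widetilde O_p$. All $K$ of these sets are met, so there are at least $K$ programs. □

Counting the continuous branches needed to solve a problem goes back to Smale (1987). Topological covering arguments have also been used to bound the replicability of learning algorithms (Chase et al. 2023).

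## 6 Conclusion

The conflict between soundness, completeness, and convexity in MI classification can be measured exactly. With only the positive bags restricted, the worst-case number of convex programs is the maximum size of a code. With all bags of size at most $m$, it falls from exponential to bounded as the error tolerance crosses $(m-1)/(2m)$. Replacing completeness by adequacy and stability still leaves a worst-case cost proportional to the input size in the regime of Theorem 3.

Several questions remain. The constants $C_1$ and $C_2$ in Theorem 2 are far apart, and we have not determined the growth rate for small bags at the threshold itself. We also do not know whether datasets of polynomial size can attain the exponential rate of the best codes. Finally, the programs in our general upper bounds are built from solutions to the learning problem, so they give no efficient algorithm.
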